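# When Rejected Applicants Return: Complete Criteria for the Performative Validity of Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic recourse tells rejected applicants what to change in order to be accepted. Once they reapply and the classifier is retrained, the advice may stop working. Existing graphical guarantees against this failure are sufficient conditions, and they exclude hidden confounders. We give necessary and sufficient conditions for arbitrary causal graphs with hidden variables. The first criterion decides whether *every* recourse rule survives retraining, for any pattern of persistent and resampled noise and any number of rounds. The second decides, for persistent noise, whether *some* rule that qualifies applicants with probability at least $\gamma$ survives. At acceptance threshold $t$, the worst-case fraction of revoked recommendations under the best such rule is either $0$ or exactly $\min\{1,(1-\gamma)/(1-t)\}$. Both criteria can be checked in polynomial time, and we construct a valid rule whenever the value is zero.

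## 1 Introduction

An applicant who is refused a loan or an interview may ask what would change the decision. Recourse methods answer with a nearby accepted profile (Wachter et al., 2017), an intervention that changes the prediction (Karimi et al., 2021), or an intervention that improves the applicant's true qualification (König et al., 2023). The last approach is called improvement-focused causal recourse (ICR). Further related work is discussed in Appendix B.

Applicants who follow such advice later enter the training data. König et al. (2025) call recourse *performatively valid* if the retrained classifier still accepts everyone the original one accepts. Assuming no hidden confounders, they show that validity can fail only if actions depend on, or intervene on, effects of the target. They also give examples of failure, and two further sufficient conditions. This leaves two questions open. Exactly which causal structures guarantee validity, particularly when some variables are hidden? And where existing methods fail, can a better method succeed?

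One might expect the distinction between causes and effects to answer both. Examples 1 and 2 show that it does not. Recourse can fail although every feature is a cause and the only actionable feature is unconfounded. It can also be rescued by an intervention on a feature that is not a cause.

**Contributions:** We explain why the cause–effect distinction is insufficient (§2). We characterize the diagrams in which every rule is valid (Theorem 1), and determine, for every diagram with persistent noise, the exact worst-case failure rate of the best improving rule (Theorem 2). We then give a procedure that makes recourse valid whenever this rate is zero, and another that searches for safe feature sets (§4). All proofs are in Appendix A.

## 2 Motivation

We review the setting (§2.1), give two examples (§2.2), and identify what they have in common (§2.3).

### 2.1 Revisiting Performative Validity

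Let $G$ be a DAG on a finite set $V$. In a *model* on $G$, each variable $v$ is a measurable function of its parents and a noise term $U_v$. The noise terms are independent, and all state spaces are standard Borel. A model is *finite* if all variables and noise terms take finitely many values.

One vertex $Y$ is the target, with label $L=\mathbf 1[Y\ge0]$. The classifier sees the *features* $W\subseteq V\setminus\{Y\}$, whose values form the *profile* $X$. Its score is $h(x)=P(L=1\mid X=x)$, and it accepts when $h(x)\ge t$, for a fixed $t\in(0,1)$.

A subset $I\subseteq W$ is *actionable*. An *action* sets some actionable features, possibly none, to constants. A *rule* assigns an action, possibly at random, to each rejected profile. The applicant acts and returns with profile $X'$ and label $L'$.

Between applications, the noise at each vertex keeps its marginal law and evolves independently of the other vertices. It has one of three types:

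- *fixed*: it keeps its value;
- *fresh*: it is redrawn independently;
- *drifting*: its successive values may have any dependence.

A *diagram* consists of $G$, $Y$, $W$, $I$ and these types.

**Definition 1 (Performative validity; König et al., 2025).** In a finite model, let $h_\alpha$ be the score of the mixture
$$\alpha\,P(X,L)+(1-\alpha)\,P(X',L'\mid\text{rejected}).$$
A rule is *valid* if $h_\alpha(x)\ge t$ for all $\alpha\in(0,1)$ and all accepted $x$ in the support of $X$.

Write $h'(x)=P(L'=1\mid X'=x,\text{ rejected})$. Letting $\alpha\to0$ shows that a rule is valid exactly when $h'\ge t$ at every accepted profile that reapplicants reach.

### 2.2 How the Cause–Effect Distinction Fails

In both examples all noise is fixed, and $H$ is a hidden ability.

**Example 1.** Consider $X_1\to X_2\to Y$ with $X_2\leftarrow H\to Y$, where only $X_1$ is actionable. Let $P(H=1)=0.9$. One percent of applicants enrol in a course ($X_1=1$), and their credential $X_2$ is a certificate. Everyone else takes an exam, with result $X_2=H$. Applicants with $H=1$ are qualified. The others are qualified with probability $0.6$ if they hold the certificate, and are otherwise unqualified.

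At $t=0.8$, certificate holders have score $0.96$ and are accepted, so the advice is to enrol. But all rejected applicants have $H=0$, so $h'=0.6$. If reapplicants make up just one percent of the training data, the certificate's score falls below $0.78$ and it is rejected. Both features are causes of $Y$, and $P(L\mid X)$ would not change if the whole population enrolled. ∎

**Example 2.** Consider $X_1\to Y$ and $X_1\to X_2\to X_3\leftarrow H\to Y$, where $X_1$ and $X_2$ are actionable. Acting on $X_1$, the only actionable cause, can be invalid, because it changes how $X_3$ measures $H$. Suppose the applicant also holds $X_2$ at its current value. The improvement is the same, $X_3$ does not move, and the rule is valid in every finite model (Theorem 3). ∎

### 2.3 Why the Distinction Fails

Rejection selects applicants by their noise, and some of that noise returns with them. What matters is whether the new profile carries the same evidence about it as the old one. In Example 1 the action erases the evidence. In Example 2 the extra intervention preserves it. We therefore need to locate the features that carry this evidence.

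## 3 Graphical Criteria for Performative Validity

We define these features (§3.1), then ask when every rule is valid (§3.2) and when some improving rule is valid (§3.3).

### 3.1 Sources, Blocks and Witnesses

**Definition 2 (Witnesses).** Call the elements of $W\cup\{Y\}$ *sites*.

- The *sources* $\operatorname{src}(v)$ of a site $v$ are $v$ and all vertices with a directed path to $v$ that contains no feature other than $v$.
- Its *inputs* $\operatorname{in}(v)$ are the features that are parents of a source of $v$.
- The *reduced graph* is the DAG on sites with an edge $u\to v$ for each $u\in\operatorname{in}(v)$.
- Two sites are *linked* if they share a source. The connected components of this relation are *blocks*.
- The *witnesses* $C$ are the features in the block of $Y$.

Since $Y$ is not a feature, it is a source of its feature children. If $V=W\cup\{Y\}$, the witnesses are exactly the children of $Y$. In Example 1 the witness is $X_2$, and in Example 2 it is $X_3$.

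**Lemma 1 (Reduced form).** *Every model satisfies equations*
$$X_v=g_v(X_{\operatorname{in}(v)},U_{\operatorname{src}(v)}),\qquad L=g_Y(X_{\operatorname{in}(Y)},U_{\operatorname{src}(Y)}),$$
*and an action replaces only the equations of the features it sets. Conversely, every such system with finite ranges comes from a finite model on $G$.*

We abbreviate the right-hand sides to $g_v(X,U)$.

### 3.2 When Every Rule Is Valid

**Definition 3 (Leak).** A feature *remembers* if one of its sources is not fresh. It is *changeable* if one of its ancestors in $G$, itself included, is actionable or not fixed. A *leak* is a witness that is actionable, or that both remembers and is changeable.

To cover repeated applications, let $(X^n,L^n)$ be the profile and label in round $n$. No action is taken in round $0$. The action in force in round $n$ may be any measurable function of $X^0,\dots,X^{n-1}$ and an independent seed $\omega$.

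**Theorem 1 (When is every rule valid?).** *For any diagram and any $t\in(0,1)$, the following are equivalent.*

1. *The diagram has no leak.*
2. *Every model has a version of the score $h$ such that, for every way of choosing actions and every $n$,*
$$P(L^n=1\mid\omega,X^0,\dots,X^n)=h(X^n)\quad\text{almost surely.}$$
3. *Every rule is valid in every finite model.*
4. *Every constant rule that sets at most one feature is valid in every finite model.*

By statement 2, $h$ remains the correct score on data pooled from any rounds, even when past profiles determine who reapplies. Retraining then never needs to change the classifier.

**Example 3.** Let $V=W\cup\{Y\}$. If $Y$ has no children, there is no leak. If $Y$ and its children have fresh noise, the leaks are the actionable children. This recovers the guarantees of König et al. (2025) for classifiers that use no effects and for resampled noise, and shows that the condition in the latter is necessary.

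If instead $Y$ has fixed noise and a child has fresh noise, that child is a leak. Merely reapplying can then destroy validity. ∎

### 3.3 When Some Improving Rule Is Valid

A leak means that some rule fails, but Example 2 shows that another may succeed. We now optimize over rules. In this subsection all noise is fixed, as is standard for individualized recourse.

Let $(X^a,L^a)$ be the outcome of action $a$, and let $q(x,a)=P(L^a=1\mid X=x)$.

**Definition 4 (Improving rules and their loss).** Fix $\gamma,\alpha\in(0,1)$. A rejected profile $x$ is *eligible* if $q(x,a)\ge\gamma$ for some $a$. A rule is *$\gamma$-improving* if it always gives eligible profiles such an action, and gives other profiles the empty action. Its *loss* is
$$P\big(X'\text{ is accepted by }h\text{ and rejected by }h_\alpha\ \big|\ X\text{ is eligible}\big),$$
or zero if nobody is eligible. As in Definition 1, only profiles in the support of $X$ count as accepted. Put
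$$\Lambda=\sup_{\text{finite models}}\ \ \inf_{\gamma\text{-improving rules}}\ \text{loss}.$$

Individualized ICR is $\gamma$-improving for every cost function. In the infimum, the rule may depend on the entire model and may ignore costs.

To evaluate $\Lambda$, we need the features that an improving action may be forced to change. Call a feature *movable* if it has an actionable proper ancestor. In the next two definitions, paths are taken in the reduced graph.

**Definition 5 (Territory).** The *territory* $T$ is the smallest set of sites that contains $Y$ and obeys two rules.

- **(T1)** A movable, non-actionable input of a member of $T$ belongs to $T$.
- **(T2)** If a movable feature $u$ lies in a block that meets $T$, then every directed path from $u$ to $Y$ lies in $T$.

The *levers* $S$ are the actionable inputs of members of $T$ that lie outside $T$. Put $F=(T\setminus\{Y\})\cup S$.

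Rule (T2) accounts for features that can read relevant hidden noise and pass it downstream. Overwriting anything along the way may lower the chance of success.

**Definition 6 (Exposure).** An *exposure path* is a directed path from $F$ to $C$, possibly a single vertex, with no actionable interior vertex. A diagram is *sealable* if $T=\{Y\}$ and every exposure path ends at an actionable feature.

**Theorem 2 (How much failure is unavoidable?).** *Let all noise be fixed, and let $t,\gamma,\alpha\in(0,1)$. Then*
$$\Lambda=\begin{cases}0&\text{if there is no exposure path,}\\[2pt] 0&\text{if }\gamma\ge t\text{ and the diagram is sealable,}\\[2pt] \min\left\{1,\dfrac{1-\gamma}{1-t}\right\}&\text{otherwise.}\end{cases}$$
*In the first two cases, every finite model has a valid $\gamma$-improving rule. In the third, no $\gamma$-improving rule exceeds the stated loss, and the supremum is approached by models in which every profile has positive probability.*

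The value does not depend on $\alpha$, so an arbitrarily small share of reapplicants can cause the full loss. Leaks, territories and exposure paths are all computable in polynomial time by repeated graph searches.

**Example 4.** In Example 1, $T=\{X_2,Y\}$ and $X_2\in F\cap C$. For $t=0.8$ and $\gamma=0.9$, there are models on this graph in which every improving rule has almost half of its recommendations revoked. In Example 2, $F=\{X_1\}$ and there is no exposure path.

Now consider $X_1\to X_2\to X_3\to Y$ with $X_2\leftarrow H\to Y$ and $I=\{X_1,X_3\}$. Acting only on $X_3$ is always valid, and all influence of $X_1$ on $Y$ passes through $X_3$. Nevertheless, (T2) puts $X_2$ in $T$, so $\Lambda>0$. In some models, reaching level $\gamma$ requires acting on $X_1$ and letting $X_3$ respond. ∎

## 4 Algorithm: Repairing Recourse

Suppose that all noise is fixed and one of the first two cases of Theorem 2 holds. Given an eligible profile $x$ and an action $a$, for instance the output of ICR, we proceed as follows.

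**Step 1. Analyze the diagram.** Compute $C$, $T$, $S$ and $F$.

**Step 2. Move the action to the levers.** Keep the assignments that $a$ makes inside $T$ and discard the rest. Set the levers to values that maximize the probability of qualification given $x$.

**Step 3. Hold the remaining features.** If there is no exposure path, set each actionable feature outside $F\cup C$ to its current value. Otherwise do so for each actionable feature outside $F$.

**Theorem 3 (Soundness of the repair).** *In a finite model, the repair never decreases $q(x,a)$. Apply it to a $\gamma$-improving rule. At every accepted profile reached by reapplicants, $h'=h$ if there is no exposure path, and $h'\ge\gamma$ if there is one and the diagram is sealable.*

The decision maker may also be free to choose the features. The next result allows all three noise types.

**Proposition 1 (Is there a safe feature set?).** *Let $I\subseteq W_{\min}\subseteq W_{\max}\subseteq V\setminus\{Y\}$. Start with the members of $W_{\max}$ that belong to, or are ancestors of, $W_{\min}\cup\{Y\}$. Repeatedly remove a leak from the feature set, treating it as hidden. A leak-free feature set between $W_{\min}$ and $W_{\max}$ exists if and only if no member of $W_{\min}$ is removed. In that case the procedure returns one.*

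## 5 Conclusion and Limitations

We characterized when all recourse survives retraining, when some improving recourse does, and how much is lost otherwise. The deciding factor is whether the applicant's evidence about their hidden noise is preserved.

The criteria assume a known diagram and Bayes-optimal retraining. They range over all mechanisms, so particular functional forms can be valid despite a leak (König et al., 2025). Theorem 2 concerns finite models with fixed noise. Its repair may increase the cost of an action and, like individualized ICR, requires counterfactual probabilities.

## Appendix A: Proofs of Main Results

### A.1 Preliminaries

**Proof of Lemma 1.** Substituting the equations of the non-features gives the stated form. Actions do not alter those equations.

Conversely, let every non-feature output the tuple of its noise and its parents' values. Each site $v$ can then read $X_{\operatorname{in}(v)}$ and $U_{\operatorname{src}(v)}$, and so evaluate $g_v$. The target appends $L$ to its tuple. Encode its finitely many values as distinct real numbers that are nonnegative exactly when $L=1$. ∎

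Our counterexamples use this converse. Features may have several coordinates, and unspecified features are constant.

A *chain* is a sequence of distinct sites $v_0,\dots,v_k$ in which consecutive sites are linked. A variable *on link $j$* is a new independent component of the noise at a common source of $v_{j-1}$ and $v_j$. Both sites can read it. Unless stated otherwise, it is fixed if that source is fixed, and fresh otherwise. A drifting source can host both fixed and fresh components.

For a profile $x$, let $E(x)$ be the event that $g_c(x,U)=x_c$ for every witness $c$. Let $E^a(x)$ be the corresponding event for the witnesses that $a$ does not set.

**Lemma 2 (Only witnesses carry evidence).** *In a finite model with fixed noise, the noise vectors of different blocks are independent given $X=x$. Whenever the conditioning events on the left have positive probability,*
$$P(L=1\mid X=x)=P\big(g_Y(x,U)=1\mid E(x)\big),$$
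$$P(L^a=1\mid X=x,X^a=x')=P\big(g_Y(x',U)=1\mid E(x)\cap E^a(x')\big).$$

*Proof.* By acyclicity, $\{X=x\}$ is the intersection of the events $\{g_v(x,U)=x_v\}$ over all features. For $x'$ consistent with $a$, the same holds for $\{X^a=x'\}$, omitting the features that $a$ sets. Each of these events involves the sources of a single block. Different blocks have disjoint sources, so conditioning preserves their independence. The function $g_Y(x',\cdot)$ reads only sources of the block of $Y$. ∎

### A.2 Proof of Theorem 1

**(1 ⇒ 2).** Let $N$ be the set of all sources of the block of $Y$. Non-witness features have no source in $N$.

Let $W_0$ be the set of unchangeable features. It is closed under inputs, and its values are the same in all rounds. As in the twin graph of Dai et al. (2025), we keep one shared copy of these variables. Order the features topologically as $w_1,\dots,w_d$, with $W_0$ first.

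Define kernels $\nu_j(\cdot\mid x_{\le j})$ on the values of $U_N$, starting from its marginal law $\nu_0$.

- If $w_j\notin C$, put $\nu_j=\nu_{j-1}$.
- If $w_j\in C$, draw $u\sim\nu_{j-1}(\cdot\mid x_{<j})$, and let $\nu_j$ be the conditional law of $u$ given $g_{w_j}(x_{<j},u)=x_j$.

Probability kernels on standard Borel spaces admit jointly measurable disintegrations (Kallenberg, 2017, Chapter 1), so this is well defined. Put
$$h(x)=\int g_Y(x,u)\,\nu_d(du\mid x).$$

Fix a round $n$. Let $\Xi$ collect $\omega$, the noise of all rounds outside $N$, and the noise before round $n$ at the fresh vertices of $N$. Then $\Xi$ is independent of the round-$n$ noise $U_N^n$.

All earlier profiles, and hence the action in round $n$, are functions of $(\Xi,X^n_{W_0})$. To see this, compute them round by round in topological order. Features in $W_0$ are known. Non-witnesses use noise contained in $\Xi$. A witness outside $W_0$ is changeable, so it does not remember, and its earlier noise is also contained in $\Xi$.

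We claim that $U_N^n$ has conditional law $\nu_j(\cdot\mid X^n_{\le j})$ given $(\Xi,X^n_{\le j})$. This holds for $j=0$. The induction step has two cases.

- If $w_j\notin C$, its value is a function of $(\Xi,X^n_{<j})$. Indeed, either $w_j\in W_0$ and it is not actionable, or all of $W_0$ has been revealed and the action is known. The conditional law is unchanged.
- If $w_j\in C$, it is not actionable. Its value is $g_{w_j}(X^n_{<j},U^n_N)$, and conditioning on it gives $\nu_j$.

Thus $P(L^n=1\mid\Xi,X^n)=h(X^n)$. The tower property gives statement 2, and the case $n=0$ shows that $h$ is a version of the score.

**(2 ⇒ 3 ⇒ 4).** Rejection is determined by $X^0$. Hence statement 2 gives $h'=h$ wherever both are defined, which implies statement 3. Statement 4 is a special case.

**(4 ⇒ 1).** Suppose there is a leak $c$, and choose it to be actionable if possible. Take a chain $Y=v_0,\dots,v_k=c$. Put a uniform $Z_j\in\mathbb Z_m$ on link $j$, where $m$ is large. Each interior feature $v_j$ displays $\Delta_j=Z_{j+1}-Z_j$.

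*Case 1: $c$ is actionable.* Let $X_c=Z_k$ and $L=\mathbf 1[Z_1=0]$. The profile determines $Z_1$, so rejection means $Z_1\ne0$. The all-zero profile $x^*$ is accepted.

Use the constant action $X_c=0$. Then $X'=x^*$ exactly when $\Delta'=0$. Adding one constant to all $Z_j$ and $Z'_j$ preserves both their joint law and this event. Given the event, each of $Z_1$ and $Z_1'$ is therefore uniform. So reapplicants reach $x^*$, and
$$h'(x^*)\le\frac{1/m}{1-1/m}<t.$$

*Case 2: no witness is actionable.* Since $c$ remembers, it can read a fixed fair bit $R$. Since it is changeable, we can supply it with an independent fair bit $\xi$ in one of two ways.

- If $c$ has an actionable ancestor, that ancestor displays $\xi$, and the rule sets it to $1$. The ancestor is not on the chain, since it is not a witness.
- Otherwise, $\xi$ is fresh noise at a non-fixed ancestor, displayed by the first feature on a directed path from there to $c$. The rule is empty.

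In both cases $\xi$ is relayed to $c$ in a separate coordinate, and $P(\xi=0,\xi'=1)>0$.

Let $L=\mathbf 1[Z_1\ne0]$. Besides $\xi$, the feature $c$ displays a blank if $R=0$ or if $(\xi,Z_k)=(1,0)$. Otherwise it displays $Z_k$.

Given $(\Delta,\xi)$, a blank has probability at most $(1+1/m)/2$. It includes the event $\{R=0,Z_1\neq0\}$, which has probability $(1-1/m)/2$. Every blank profile thus has score at least $(m-1)/(m+1)>t$. Consequently all rejected applicants have $R=1$.

Let $x^*$ be the accepted profile with $\Delta=0$, $\xi=1$ and a blank. A reapplicant at $x^*$ has $R=1$. This forces $Z'_k=0$ and then $Z'_1=0$, so $L'=0$.

Finally, consider the event that $R=1$, $\xi=0$, $\xi'=1$, and all $Z_j$ and $Z_j'$ vanish. It has positive probability. On it the applicant has score $0$, is rejected, and returns at $x^*$. So $h'(x^*)=0$. ∎

### A.3 Proof of Theorem 3

Definition 5 gives three facts, which are also used in §A.4.

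- **(P1)** Every member of $F$ has a directed path to $Y$ whose later vertices lie in $T$.
- **(P2)** Every input of a member of $T$ is in $F$, or is neither actionable nor movable.
- **(P3)** Every feature in $T$ is movable, and hence has an input in $F$.

**The probability of success does not decrease.** Condition on $X=x$. Under $a$, a non-movable feature either is set or keeps its value. By (P2), we can write
$$L^a=\Phi(X^a_S,U_T),$$
where $U_T$ is the noise of the blocks that meet $T$. The function $\Phi$ depends only on $x$ and on the assignments of $a$ inside $T$.

Given $x$ and $a$, the vector $X_S^a$ depends only on the noise of blocks that contain a movable lever or a movable ancestor of a lever. No such block meets $T$, since otherwise (P1) and (T2) would put a lever in $T$. By Lemma 2, $X_S^a$ and $U_T$ are conditionally independent. Therefore
$$q(x,a)=\sum_\theta P(X^a_S=\theta\mid X=x)\;P\big(\Phi(\theta,U_T)=1\mid X=x\big).$$
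The repaired action with lever values $\theta$ has label $\Phi(\theta,U_T)$, whatever Step 3 does outside $F$. The best $\theta$ achieves at least this average.

Ineligible applicants keep their rejected profiles. For the remaining claims it suffices to consider eligible ones.

**No exposure path.** Here $F\cap C=\varnothing$, so no witness is set. We claim that every feature whose value changes is the endpoint of a path from $F$ whose later vertices are non-actionable.

Use induction in topological order. The claim is trivial for members of $F$. A changed feature $v\notin F$ is not held, so one of its inputs changed. Extend that input's path to $v$. If $v$ were a witness, this would be an exposure path. So $v$ lies outside $F\cup C$ and is not held, which makes it non-actionable.

The claim shows that no witness and no input of a witness changes. For every possible outcome $x'$ of the repaired action $a$, we get $E(x)=E^a(x')=E(x')$. If $x'$ is in the support of $X$, Lemma 2 gives
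$$P(L^a=1\mid X=x,X^a=x')=h(x').$$
Averaging over $(x,a)$ gives $h'(x')=h(x')$.

**Sealable diagram with an exposure path.** Now $T=\{Y\}$, and every actionable feature is set or held. Changes again travel from $F$ only through non-actionable features. A witness that is not set is non-actionable, so by sealability its inputs do not change. Hence $E(x)\subseteq E^a(x')$ for every possible outcome $x'$.

By (P2), $x'_{\operatorname{in}(Y)}$ is determined by $(x,a)$. Lemma 2 then shows that $P(L^a=1\mid X=x,X^a=x')$ does not depend on $x'$. It must equal $q(x,a)\ge\gamma$, and averaging gives $h'\ge\gamma$. ∎

### A.4 Proof of Theorem 2

Theorem 3 proves the two zero cases.

**Upper bound.** Let $\mathcal R$ be the set of profiles accepted by $h$ and rejected by $h_\alpha$. Then $h'<t$ on $\mathcal R$, and only eligible reapplicants reach it. Conditionally on eligibility,
$$(1-t)\,P(X'\in\mathcal R)\le P(L'=0,\ X'\in\mathcal R)\le1-\gamma.$$

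**Lower bound.** Assume that neither zero case holds. We build a model in which every successful action erases the evidence that led to rejection.

*Step 1: parameters.* If $\gamma<t$, let $\beta=1$. Otherwise let $\beta$ be any rational number in $(0,(1-\gamma)/(1-t))$. Choose $\kappa\in(0,t)$ with
$$1-\beta+\beta(t-\kappa)>\gamma.\tag{1}$$
Choose $m$ such that $\beta m$ is an integer, $1/m<\gamma$ and $1-1/m>t$. Call the values $0,\dots,\beta m-1$ of $\mathbb Z_m$ *low*.

Take an exposure path $p_0\to\dots\to p_r=c$. If $\gamma\ge t$ and $T=\{Y\}$, choose $c$ non-actionable, which is possible because the diagram is not sealable. After trimming the path, only $p_0$ lies in $F$.

*Step 2: the model.* Each component below uses its own coordinates and its own independent noise.

**Switches.** Each lever has a switch equal to $0$. The switch of a feature in $T$ is the conjunction of the switches of its inputs in $F$. Each of $p_1,\dots,p_r$ copies its predecessor's switch. By (P3), all switches are $0$ when no action is taken.

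**The test.** Take a chain $Y=v_0,\dots,v_k=c$, with a uniform pair $(Z_j,Q_j)\in\mathbb Z_m^2$ on link $j$. An interior feature $v_j$ displays $Z_{j+1}-Z_j$ if $Q_j=Q_{j+1}$, and a blank otherwise. The feature $c$ displays $Z_k$ if its switch is $0$, and $Q_k$ if its switch is $1$.

**Comparisons.** Build $T$ from $\{Y\}$ in finitely many steps, each adding one vertex by (T1) or one path by (T2). Consider a step that adds a path from $u$ to $Y$ because $u$ shares a block with an earlier member $v$. Take $v=Y$ if that block contains $Y$.

If $u\ne v$, join them by a chain, with a uniform element of $\mathbb Z_m$ on each link. Its interior sites are features, and each displays whether its two link variables are equal. Call the variable next to each endpoint that endpoint's *key*. If $u=v$, one private uniform variable serves as both keys.

A feature endpoint emits its key if its switch is $1$, and emits $0$ otherwise. The value emitted by $u$ is relayed to $Y$ along the new path. The value emitted by $v$ is relayed along a path in the previously built part of $T$. If $v=Y$, the key is read directly. The comparison *passes* if the two values received by $Y$ agree.

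**The grade.** If $\gamma<t$, the grade is always low. If $\gamma\ge t$, there are two cases.

- If $T\ne\{Y\}$, pick $w\in T\cap\operatorname{in}(Y)$. It displays a private uniform element of $\mathbb Z_m$ if its switch is $1$, and $0$ otherwise. This displayed value is the grade.
- If $T=\{Y\}$, the grade is $Q_1$. We call the test coordinate of $c$ the displayed grade.

**The label.** Say that $Y$ is *unlocked* if all its inputs in $F$ have switch $1$ and all comparisons pass. By (P1), it has at least one such input. Let $J$ be a Bernoulli$(t-\kappa)$ variable that no feature reads. Set $L=1$ exactly when

- $Z_1\ne0$, or
- $Y$ is unlocked, and either the grade is not low or $J=1$.

Call this model $\mathcal M_0$. Obtain $\mathcal M_\eta$ by letting each feature, independently with probability $\eta$, replace its entire value by a uniform element of its range. This extra noise is also fixed. For $\eta>0$, every profile has positive probability.

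*Step 3: rejected profiles of $\mathcal M_0$.* Without an action, $L=\mathbf 1[Z_1\ne0]$. If the test contains a blank, $Z_1$ is conditionally uniform and the score is $1-1/m>t$. Otherwise the profile determines $Z_1$.

So a rejected profile has score $0$ and implies $Z_1=0$ and $Q_1=\dots=Q_k$. Given such a profile, $Q_1$ and every key are uniform, because shifting all $Q_j$, or all variables of one comparison, preserves the profile. The private variable of $w$ is also uniform, since it has not been displayed.

*Step 4: successful actions in $\mathcal M_0$.* Call an action *proper* if it sets no feature in $T$ and sets every lever to a value with switch $1$. We claim that $q(x,a)\le1/m$ for every rejected $x$ and every improper $a$.

Suppose $a$ leaves $T$ alone but some lever has switch $0$. By (P1), this zero propagates to $Y$, which stays locked.

Suppose instead that $a$ sets a feature in $T$. Consider the first construction step that adds a feature set by $a$. It is a (T2) step, since (T1) adds only non-actionable features. The value arriving along its new path is a constant chosen by $a$. Its old path, from $v$, is untouched. If $v$ is a feature and $Y$ is unlocked, the conjunctions along the old path force $v$ to have switch $1$. Thus, whether or not $v=Y$, unlocking requires the key of $v$ to equal that constant. This has probability $1/m$, proving the claim.

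Let $x^\circ$ be a rejected profile in which all comparison chains report equality. It has some probability $\sigma>0$. At $x^\circ$, every proper action unlocks $Y$. Its probability of success is the left side of (1), which exceeds $\gamma$.

*Step 5: where proper actions lead.* Let $\mathcal B$ be the set of profiles in which $F$ and $p_0,\dots,p_{r-1}$ all have switch $1$. Let $\mathcal L\subseteq\mathcal B$ contain those with a low displayed grade. When $\gamma<t$, take $\mathcal L=\mathcal B$.

In $\mathcal M_0$, a proper action leads into $\mathcal B$, because the exposure path has no actionable interior vertex. It cannot overwrite the displayed grade, which belongs either to $w\in T$ or to a non-actionable $c$. By Step 3, for rejected $x$ and proper $a$,
$$P(X^a\in\mathcal L\mid X=x)=\beta.\tag{2}$$
On this event $L^a\le J$, and $J$ is independent of both profiles. So for every reachable $x'\in\mathcal L$,
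$$P(L^a=1\mid X=x,X^a=x')\le t-\kappa.\tag{3}$$

For $\eta>0$, every $x'\in\mathcal B$ is accepted in $\mathcal M_\eta$. To see this, add one constant to all $Z_j$. The equations defining $\{X=x'\}$ are clearly preserved at every feature other than $c$. At $c$ there are two cases.

- If $c$ is not a lever, its inputs in $x'$ turn its switch on, so it does not read $Z_k$.
- If $c$ is a lever, its switch can be $1$ only through random replacement, which does not involve $Z_k$.

So $Z_1$ is uniform given $X=x'$, and $h(x')\ge1-1/m>t$.

*Step 6: the loss in $\mathcal M_\eta$.* There are finitely many profiles and actions. On the support of $\mathcal M_0$, both $h$ and $q$ are continuous at $\eta=0$. For small $\eta$, these profiles therefore keep their acceptance status, $x^\circ$ is eligible, and the rejected ones have no improper action with $q\ge\gamma$.

Fix any $\gamma$-improving rule. Let $D$ be the event of eligibility, and let $K$ be the event that no random replacement occurs. Put $\delta=|W|\eta$. Then $P(K^c)\le\delta$ and $P(D)\ge\sigma(1-\delta)$. Given $K$, the system behaves as $\mathcal M_0$, and eligible applicants receive proper actions. By (2),
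$$P(X'\in\mathcal L,D,K)=\beta P(D,K)\ge\beta P(D)-\delta.\tag{4}$$

Let $\mathcal L_+\subseteq\mathcal L$ contain the profiles still accepted by $h_\alpha$. Summing the acceptance inequalities over this set gives
$$\alpha\,\mathbb E[(L-t);X\in\mathcal L_+]+\frac{1-\alpha}{P(\text{rejected})}\,\mathbb E[(L'-t);X'\in\mathcal L_+,D]\ge0.$$
The first expectation is at most $\delta$, because $X\in\mathcal B$ requires a replacement. By (3), the second is at most $\delta-\kappa P(X'\in\mathcal L_+,D,K)$. Hence
$$P(X'\in\mathcal L_+,D,K)\le\frac{2\delta}{\kappa(1-\alpha)}.\tag{5}$$

Every profile in $\mathcal L\setminus\mathcal L_+$ is accepted before retraining and rejected after it. By (4) and (5), the loss is at least
$$\beta-\frac{\delta}{\sigma(1-\delta)}\left(1+\frac{2}{\kappa(1-\alpha)}\right).$$
This bound does not depend on the rule. Letting $\eta\to0$ gives $\Lambda\ge\beta$. Taking the supremum over the permitted values of $\beta$ completes the proof. ∎

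### A.5 Proof of Proposition 1

Let $A$ consist of $W_{\min}\cup\{Y\}$ and its ancestors. Whether a vertex is actionable or changeable does not depend on the feature set.

If $W\supseteq W_{\min}$ is leak-free, so is $W\cap A$. The remaining sites keep their sources, and no links are added.

Next let $W_{\min}\subseteq W'\subseteq W\subseteq A$. We show that a leak for $W$ that belongs to $W'$ is also a leak for $W'$. From each site $u$ of $W\cup\{Y\}$, follow a directed path to $W_{\min}\cup\{Y\}$. Let $\phi(u)$ be its first vertex in $W'\cup\{Y\}$. Then $\phi$ fixes $W'\cup\{Y\}$, and
$$\operatorname{src}_W(u)\subseteq\operatorname{src}_{W'}(\phi(u)).$$
Linked sites are therefore mapped to equal or linked sites. A witness that belongs to $W'$ remains a witness, and it still remembers if it did before.

Now suppose a leak-free $W^*$ exists between the given bounds. By these two facts and induction, the procedure never removes a member of $W^*\cap A$, which contains $W_{\min}$. Conversely, if it removes no member of $W_{\min}$, its output is a leak-free set between the bounds. ∎

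## Appendix B: Related Work

**Recourse under retraining.** Our setting and the definition of validity are those of König et al. (2025), who also represent both applications in one graph. Validity is related to performative stability (Perdomo et al., 2020). The upper bound in Theorem 2 uses the averaging argument behind the acceptance guarantee of König et al. (2023). The graphical classification, the repair and the matching lower bound are new. Plecko et al. (2026) study recourse when latent noise is partly shared between attempts, and Avasarala et al. (2026) compute stable solutions in a causal performative model.

**Selection and invariance.** Twin networks are due to Balke and Pearl (1994). Dai et al. (2025) use a twin graph that duplicates only the affected variables to describe interventions on a previously selected population. They show that conditional laws of untargeted variables can then change. In our setting the selection is made by the Bayes classifier itself, and a counterexample must move a score across its threshold. When all noise is fresh, Theorem 1 reduces to the usual graphical condition for invariant prediction (see Pfister et al., 2021).

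**Graphical tools.** Lemma 2 is a form of the confounded-component factorization of Tian and Pearl (2002). Territories and levers adapt the territories and borders that Lee and Bareinboim (2018, 2019) introduced for causal bandits. Ours differ because the entire old profile is known before the action is chosen. Modular encodings along confounded paths are standard in completeness proofs (Shpitser and Pearl, 2008). The restriction to ancestors in Proposition 1 follows the approach to separators of Tian, Paz and Pearl (1998).
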